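# An $\widetilde\Omega(\epsilon_2^{-5})$ Lower Bound for Stochastic Second-order Convergence in Doubly Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stochastic oracle calls are needed to find a point where the Hessian has no eigenvalue below $-\epsilon_2$. The setting is that of Liu and Yang: the random functions have Lipschitz gradients and light-tailed gradient noise, and only their expectation is assumed to have a Lipschitz Hessian. Their algorithm uses $\widetilde O(\epsilon_2^{-5})$ Hessian-vector products and runs in time almost linear in the dimension $d$. We show that no exponent below 5 can hold in all dimensions, whatever dependence on $d$ is allowed. For fixed problem constants, every randomized algorithm needs $\widetilde\Omega(\epsilon_2^{-5})$ calls already in dimension $O(\log\log(1/\epsilon_2))$. In each large fixed dimension the exponent is at least $5-e^{-\Omega(d)}$. Both bounds allow full stochastic Hessians and unlimited reuse of samples.

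## 1 Introduction

We consider the problem
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\mathbb E_\xi[f(\mathbf x;\xi)],\tag{1}$$
where the random functions may be non-convex. A point is $(\epsilon_1,\epsilon_2)$-second-order stationary if $\|\nabla f(\mathbf x)\|\le\epsilon_1$ and
$$\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\epsilon_2.\tag{2}$$

The first stochastic algorithms for this task had a high polynomial dependence on $d$ [2, 3]. The SNCG algorithms of Liu and Yang [1] succeed with high probability in time almost linear in $d$. Their variant SNCG-2 takes $O(\epsilon_2^{-3})$ negative curvature steps, each using a new mini-batch of $\widetilde O(\epsilon_2^{-2})$ Hessians. Later work reduced the total number of calls to $\widetilde O(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5})$ [4, 5], which retains the term $\epsilon_2^{-5}$.

Is this term the price of almost linear time? There are two reasons to suspect so. First, $\widetilde O(d\epsilon_2^{-2})$ random functions contain enough information to achieve (2), as Theorem 2 shows. Second, if *every* random function has a Lipschitz Hessian, and the noise and gradient are bounded, then $\widetilde O(\epsilon_1^{-3}+\epsilon_2^{-3})$ gradients and full Hessians suffice [6]. A full Hessian costs $d$ Hessian-vector products, so in that setting one factor of $d$ lowers the exponent from 5 to 3.

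Three lower bounds are closely related. Arjevani et al. [5] prove $\Omega(\epsilon_2^{-5})$ for zero-respecting algorithms. Wu et al. extend this, up to logarithms, to randomized algorithms that use each sample once; we know their work through its account in [6, Section 2]. Chen et al. [6] prove $\Omega(\epsilon_2^{-3})$ with sample reuse. The hard functions in [5, 6] use a new direction for each of $\epsilon_2^{-3}$ steps. They therefore leave room for an algorithm making $d\epsilon_2^{-2}$ calls.

**Table 1.** Lower bounds on oracle calls, showing the dependence on $\epsilon_2$ for fixed problem constants.

| result | algorithms covered | dimension | calls |
|---|---|---|---|
| [5] | zero-respecting | $\mathrm{poly}(1/\epsilon_2)$ | $\Omega(\epsilon_2^{-5})$ |
| [6] | randomized, with reuse | $\mathrm{poly}(1/\epsilon_2)$ | $\Omega(\epsilon_2^{-3})$ |
| Theorem 1(i) | randomized, with reuse | $O(\log\log(1/\epsilon_2))$ | $\widetilde\Omega(\epsilon_2^{-5})$ |
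| Theorem 1(ii) | randomized, with reuse | large fixed $d$ | $\Omega(\epsilon_2^{-5+3e^{-cd}})$ |

We answer the question negatively under the assumptions of [1]. To our knowledge, no bound of order $\epsilon_2^{-5}$ was known in dimension subpolynomial in $1/\epsilon_2$. Under one condition on the problem constants, we also determine the complexity of (2) in doubly logarithmic dimension at every noise level. Up to logarithms, it is **the number of curvature steps of SNCG-2 times the smaller of its two batch sizes**.

A separate line of work studies small gradients with exact oracles in low dimension [7–11]. The closest in technique is [11], which uses a hierarchy of coordinate blocks with random centers and increasing length scales. Our construction shares that design. It must also keep a negative eigenvalue at every unfinished point, and force a full mini-batch at almost every step even though its large-scale features rise far above the noise.

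## 2 Preliminaries and Building Blocks

The letters $C,c$ denote positive absolute constants that may change between uses. Matrix norms are spectral, and lines have unit speed. We use the assumptions of [1].

**Assumption 1.**

(i) Each $f(\cdot;\xi)$ is twice differentiable with an $L_1$-Lipschitz gradient.

(ii) $\nabla^2f$ is $L_2$-Lipschitz.

(iii) $f(\mathbf x_0)-\min f\le\Delta$ at the initial point $\mathbf x_0$.

(iv) $\mathbb E\exp(\|\nabla f(\mathbf x;\xi)-\nabla f(\mathbf x)\|/G)\le e$ for all $\mathbf x$, where $G>0$.

An algorithm accesses independent samples $\xi_1,\xi_2,\dots$ only through calls. A call $(\mathbf x,i)$ returns the value, gradient and Hessian of $f(\cdot;\xi_i)$ at $\mathbf x$. Calls may be randomized and adaptive, and indices may repeat. Let $N^*(d)$ be the least worst-case number of calls needed to output a point satisfying (2) with probability at least $2/3$ on every instance in $\mathbb R^d$.

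**Remark:** One call is at least as informative as a stochastic gradient (IFO) or a stochastic Hessian-vector product (ISO). No gradient condition is imposed on the output, so lower bounds on $N^*(d)$ hold for every $\epsilon_1$.

Define
$$T=\frac{\Delta L_2^2}{\epsilon_2^3},\qquad B_1=\frac{G^2L_2^2}{\epsilon_2^4},\qquad B_2=\frac{L_1^2}{\epsilon_2^2},\qquad B=\min(B_1,B_2).$$
SNCG-2 takes $O(1+T)$ curvature steps. Up to logarithms, $B_1$ and $B_2$ are the gradient and Hessian batch sizes that the tolerance $\epsilon_2$ imposes on it.

Our first building block converts a slope into negative curvature. Parametrizations that do this at stationary points are well known [12]. We need a bounded one that works at all points.

**Lemma 1.** *There are absolute constants $k,M,c$ and a smooth $\psi:\mathbb R^k\to[-M,M]$, 1-periodic in each coordinate, such that the following hold at every point.*

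*(a) If $\psi\ge-2$, some unit $\mathbf e\perp\nabla\psi$ has $\mathbf e^\top\nabla^2\psi\,\mathbf e\le-c$. If $\psi\le2$, some unit $\mathbf e\perp\nabla\psi$ has $\mathbf e^\top\nabla^2\psi\,\mathbf e\ge c$.*

*(b) If $|\psi|\le2$, then $\|\nabla\psi\|\ge c$.*

The second is a smooth minimum that ignores large entries exactly. For $\tau>0$, let $s=\operatorname{smin}_\tau(p_1,\dots,p_n)$ be the unique solution of
$$\sum_i(s-p_i)_+^4=\tau^4.$$
The *weight* of entry $i$ is $w_i=(s-p_i)_+^3/\sum_l(s-p_l)_+^3$.

**Lemma 2.** *(a) We have $\min_ip_i<s\le\min_ip_i+\tau$. An entry $p_i\ge s$ has weight zero and can be deleted without changing $s$.*

*(b) The function $s$ is $C^3$, and $\partial s/\partial p_i=w_i$.*

*(c) If the entries are $C^3$ functions of one variable, then*
$$s''\le\sum_iw_ip_i''-\frac3\tau\sum_iw_i(p_i'-s')^2.$$

*(d) If their first three derivatives are bounded in absolute value by $b_1,b_2,b_3$, then*
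$$|s'|\le b_1,\qquad |s''|\le b_2+\frac{12nb_1^2}{\tau},\qquad |s'''|\le b_3+\frac{18nb_1(b_2+|s''|)}{\tau}+\frac{48nb_1^3}{\tau^2}.$$

The third lets us simulate oracle calls with noisy function values. In dimension $D$, put $\Gamma=4^{D+1}D^3$ and $\rho=1/(2\Gamma)$. Let $\beta$ be the tensor product of $D$ centered cubic B-splines. For an array $g$ on $\rho\mathbb Z^D$, define
$$\mathcal S[g](\mathbf y)=\sum_{\mathbf a\in\rho\mathbb Z^D}g(\mathbf a)\,\beta\big((\mathbf y-\mathbf a)/\rho\big).$$

**Lemma 3.** *(a) $\mathcal S[g]$ is $C^2$ and lies between $\inf g$ and $\sup g$. Its value, gradient and Hessian at $\mathbf y$ depend on $g$ only at $4^D$ or fewer lattice points, determined by $\mathbf y$.*

*(b) If $|g|\le1$, then $\|\nabla\mathcal S[g]\|\le2\Gamma^2$ and $\|\nabla^2\mathcal S[g]\|\le4\Gamma^3$.*

*(c) If $F$ is $C^3$ with $|F'''|\le1$ along every line, then $\|\nabla^2\mathcal S[F]-\nabla^2F\|\le1/2$ and $\nabla^2\mathcal S[F]$ is $\Gamma$-Lipschitz.*

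## 3 The Proposed Hard Instance

**Parameters.** Fix a depth $K\ge1$ and a real $\nu_0\ge\nu_*$, where $\nu_*$ is a large absolute constant. Put
$$\nu_{j+1}=\nu_j^{201/200},\qquad A_j=\nu_j^{201},\qquad r_j=\lceil\nu_{j+1}^{93}\rceil,\qquad m=605.$$
Then $A_{j-1}=\nu_j^{200}$ and $\nu_j\ge2^j\nu_0$. We will use finitely many inequalities of the form $C\nu^a\le\nu^b$ with $a<b$. We choose $\nu_*$ so that all of them hold for $\nu\ge\nu_*$.

**Keys.** Take an ordered tree with its root at level $K$ and its leaves at level 0. A node $v$ at level $j\ge1$ has $n_j=\lfloor\nu_j/6\rfloor$ children, written $v1,\dots,vn_j$. Put $n_0=0$.

Each node $v$ at level $j$ has *keys* $\mathbf u_{v,1},\dots,\mathbf u_{v,n_j+1}\in[-1,1]^m$. The first coordinate of $\mathbf u_{v,i}$ is $i/(n_j+1)$. All other coordinates of all keys are independent and uniform on $[-1,1]$. The *exit key* of $v$ is $\boldsymbol\kappa_v=\mathbf u_{v,n_j+1}$.

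**The function.** The variable is $\mathbf y=(\mathbf y_0,\dots,\mathbf y_K)$ with $\mathbf y_j\in(\mathbb R^k)^m$, so the dimension is $D=km(K+1)$. Obtain $\mathbf z_j\in[-M,M]^m$ by applying $\psi$ to each of the $m$ parts of $\mathbf y_j/r_j$.

For $v$ at level $j$, write $\nu=\nu_j$ and $n=n_j$. Define the *pieces*
$$\begin{aligned}
Q_i&=4(n-i)\nu^{200}+\nu^{199}\|\mathbf z_j-\mathbf u_{v,i+1}\|^2+\nu^{203}\|\mathbf z_{j-1}-\boldsymbol\kappa_{vi}\|^2,&&0\le i\le n,\\
P_i&=\big(4(n-i)+2\big)\nu^{200}+\nu^{203}\|\mathbf z_j-\mathbf u_{v,i}\|^2+\Phi_{vi},&&1\le i\le n,
\end{aligned}$$
where the last term of $Q_0$ is omitted. Set
$$\Phi_v=\operatorname{smin}_{\nu^{170}}(Q_0,P_1,Q_1,\dots,P_n,Q_n),\qquad F=\Phi_{\rm root}.$$
Thus $\Phi_v$ depends on $\mathbf y$ only through $\mathbf z_0,\dots,\mathbf z_j$.

The piece $P_i$ holds $\mathbf z_j$ at the $i$-th key while the lower blocks solve the problem of the $i$-th child. When they reach that child's exit key, $Q_i$ becomes smaller and draws $\mathbf z_j$ to the next key. There $P_{i+1}$ takes over and reuses the lower blocks for a new problem.

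The next two lemmas hold for every choice of keys.

**Lemma 4.** *At level $j$ we have $0\le\Phi_v\le A_j$. The function $F$ is $C^3$, satisfies $\|\nabla^2F\|\le A_K^{1/3}/2$, and has $|F'''|\le1$ along every line.*

**Lemma 5.** *If $\nabla^2F(\mathbf y)\succeq-I$, then $\|\mathbf z_K-\boldsymbol\kappa_{\rm root}\|\le\nu_K^{-2}$.*

For $\sigma>0$, a *noisy value* at $\mathbf y$ is $F(\mathbf y)+\sigma\zeta$, where $\zeta$ is drawn afresh with density $\cos^2(\pi t/2)$ on $[-1,1]$.

**Lemma 6.** *Suppose an algorithm queries at most $N$ noisy values and, for every choice of keys, outputs $\mathbf y$ with $\nabla^2F(\mathbf y)\succeq-I$ with probability at least $2/3$. Then*
$$N\ge C^{-K}(1+\sigma^2)A_K/A_0^3.$$

These lemmas give the main result.

**Theorem 1.** *Under Assumption 1, suppose $\Delta L_2^2\le L_1^3$. There are absolute constants $C,c>0$ with the following properties.*

*(i) If $T\ge C$ and $d\ge C\log\log T$, then*
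$$N^*(d)\ge\frac{T(1+B)}{(\log T)^C}.$$

*(ii) If $d\ge C$ and $T$ is sufficiently large in terms of $d$, then*
$$N^*(d)\ge C^{-d}\,T^{1-e^{-cd}}(1+B).$$

For comparison, standard arguments give the following upper bounds.

**Theorem 2.** *Under Assumption 1 with $T\ge2$, either of the following suffices to achieve (2) with probability at least $2/3$:*

*(i) $O(d^3T(1+B)\log^2(dT))$ IFO and ISO calls;*

*(ii) a single set of $O(d(1+B_2)\log T)$ random functions, each called at most $(CT)^{d/2}$ times.*

**Remark:** Theorems 1(i) and 2(i) match up to powers of $\log T$ whenever $C\log\log T\le d\le(\log T)^{O(1)}$. In this range the gradient batch size of [1] governs the complexity when $G\le L_1\epsilon_2/L_2$, and its Hessian batch size does so otherwise.

Now fix $L_1,L_2,G,\Delta$ and let $\epsilon_2\to0$. Decreasing $\Delta$ only shrinks the class of instances, so the condition $\Delta L_2^2\le L_1^3$ costs only a constant factor. We have $T\asymp\epsilon_2^{-3}$ and $B\asymp\epsilon_2^{-2}$, which gives Table 1. In particular, no guarantee of $\phi(d,\epsilon_1)\epsilon_2^{-q}$ calls with $q<5$ is possible, for any function $\phi$.

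In the dimension range above, Theorem 2(ii) shows that $\widetilde O(\epsilon_2^{-2})$ samples suffice. Theorem 1 shows that an algorithm restricted to so few samples must call each one $\widetilde\Omega(\epsilon_2^{-3})$ times on average.

## 4 Conclusion

Under the assumptions of Liu and Yang, the curvature cost $\epsilon_2^{-5}$ is already present, up to logarithms, in doubly logarithmic dimension. Our bound counts IFO and ISO calls together and does not address the additional cost of a small $\epsilon_1$. Its absolute constants are very large. We have not proved that the dimension must grow for the exponent to equal 5.

## A Proof of Lemma 1

Let $g(a,b)=\cos a+\cos b+\cos(a+b)$. Its second derivatives in the directions $(1,0)$, $(0,1)$ and $(1,-1)$ are
$$-\cos a-\cos(a+b),\qquad-\cos b-\cos(a+b),\qquad-\cos a-\cos b.$$
Their sum is $-2g$. They vanish together only if all three cosines vanish, which is impossible. Hence $g<0$ wherever $\nabla^2g\succeq0$, and $g>0$ wherever $\nabla^2g\preceq0$. By compactness there is $\mu>0$ such that $\nabla^2g$ has a negative eigenvalue wherever $g\ge-\mu$, and a positive one wherever $g\le\mu$.

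Choose an integer $p$ with $(p-1)\mu>4$. Let $S$ be the sum of $p$ copies of $g$ in separate variables, and put $k=2p$. If $S\ge-1$, at least two summands are at least $-\mu$, since otherwise $S\le3-(p-1)\mu<-1$. Thus $\nabla^2S$ has two negative eigenvalues on $\{S\ge-1\}$, bounded away from zero by compactness. The plane spanned by their eigenvectors contains a unit vector orthogonal to $\nabla S$. The symmetric statement holds on $\{S\le1\}$.

The critical values of $S$ form a compact set, which has measure zero by Sard's theorem. Choose a nondegenerate closed interval in $[-1,1]$ that avoids them. Compose $S$ with the increasing affine map taking this interval to $[-2,2]$, and rescale the argument to have period 1. The resulting $\psi$ satisfies (a), and compactness gives (b). ∎

## B Proof of Lemma 2

Part (a) follows from the defining equation. Part (b) follows from the implicit function theorem, since $t\mapsto t_+^4$ is $C^3$.

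Put $a_i=(s-p_i)_+\le\tau$ and $Z=\sum_ia_i^3$. Then $Z\ge\sum_ia_i^4/\tau=\tau^3$. Differentiating the defining equation gives $s'=\sum_iw_ip_i'$ and
$$\begin{aligned}
s''&=\sum_iw_ip_i''-\frac3Z\sum_ia_i^2(s'-p_i')^2,\\
s'''&=\sum_iw_ip_i'''-\frac9Z\sum_ia_i^2(s'-p_i')(s''-p_i'')-\frac6Z\sum_ia_i(s'-p_i')^3.
\end{aligned}$$
For (c), use $a_i^2/Z\ge w_i/\tau$. For (d), use $a_i\le\tau$, $Z\ge\tau^3$ and $|s'-p_i'|\le2b_1$. ∎

## C Proof of Lemma 3

The centered cubic B-spline $\beta_1$ is nonnegative, $C^2$, cubic between consecutive integers, and zero outside $(-2,2)$. It satisfies the standard identities
$$\sum_{i\in\mathbb Z}\beta_1(t-i)=1,\qquad\sum_{i\in\mathbb Z}i\,\beta_1(t-i)=t,\qquad\sum_{i\in\mathbb Z}i^2\beta_1(t-i)=t^2+\tfrac13.$$
These facts give (a). They also show that $\mathcal S[p]-p$ is constant for every quadratic polynomial $p$.

The derivatives of $\beta_1$ of orders $0,1,2,3$ are bounded by $1,1,2,3$, respectively. So the derivatives of $\beta$ of order at most three have operator norm at most $3D^{3/2}$ wherever they exist. Summing $4^D$ terms gives the bounds $\Gamma/\rho$ and $\Gamma/\rho^2$ claimed in (b).

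For (c), let $\mathbf y$ be interior to a lattice cell, and let $p$ be the quadratic Taylor polynomial of $F$ at $\mathbf y$. At each contributing lattice point, $|F-p|\le(2\rho\sqrt D)^3/6$. Therefore, for $l=2,3$,
$$\|\nabla^l\mathcal S[F-p](\mathbf y)\|\le4^D\cdot3D^{3/2}\rho^{-l}\cdot\tfrac43D^{3/2}\rho^3=\Gamma\rho^{3-l}.$$
The case $l=2$ gives the Hessian approximation, and $l=3$ gives the Lipschitz bound inside each cell. Both extend to all of $\mathbb R^D$ by continuity of the Hessians. ∎

## D Proof of Lemma 4

All pieces are nonnegative by induction, so $\Phi_v\ge0$. By Lemma 2(a),
$$\Phi_v\le Q_0+\nu^{170}\le\tfrac23\nu^{201}+m(M+1)^2\nu^{199}+\nu^{170}\le A_j.\tag{3}$$

We prove by induction that, along every line in $\mathbf y$,
$$|\Phi_v'|\le\nu_j^{112},\qquad|\Phi_v''|\le2\nu_j^{56},\qquad|\Phi_v'''|\le56\sum_{l\le j}\nu_l^{-1}.$$
The squared-distance terms of a level-$j$ piece use only the scales $r_j$ and $r_{j-1}$, which are at least $\nu^{93}$. Their first three derivatives are therefore bounded by $C\nu^{110}$, $C\nu^{17}$ and $C\nu^{-76}$. After adding the bounds for a child, we may apply Lemma 2(d) with
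$$b_1=\nu^{112},\qquad b_2=\nu^{56},\qquad b_3=\nu^{-1}+56\sum_{l<j}\nu_l^{-1}.$$
There are at most $\nu$ pieces and $\tau=\nu^{170}$. Hence
$$|\Phi_v''|\le\nu^{56}+12\nu^{55}\le2\nu^{56},\qquad|\Phi_v'''|\le b_3+54\nu^{-1}+48\nu^{-3}.$$
This proves the induction step, and also the base case, where there is no child. Finally, $2\nu_K^{56}\le\nu_K^{67}/2=A_K^{1/3}/2$ and $56\sum_l\nu_l^{-1}\le112/\nu_0\le1$. ∎

## E Proof of Lemma 5

Let $\mathcal H_l=r_l^2\nabla^2_{\mathbf y_l}$ denote the Hessian in the variable $\mathbf y_l/r_l$. We prove the following by induction on the level $j$ of $v$.

**Claim.** *If $\mathcal H_l\Phi_v\succeq-(1+2^{-j})\nu_l^{187}I$ at $\mathbf y$ for all $l\le j$, then $\|\mathbf z_j-\boldsymbol\kappa_v\|\le\nu_j^{-2}$.*

The lemma follows, because $r_l^2\le4\nu_l^{186.93}\le\nu_l^{187}$.

We first record an upper bound. The block $\mathbf z_l$ appears explicitly only at levels $l$ and $l+1$, with coefficients at most $\nu_{l+1}^{203}$. A piece depends on $\mathbf z_l$ through one squared distance or through a child, but never both. By Lemma 2(c) and induction on the level, every piece $p$ satisfies
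$$\mathcal H_lp\preceq C\nu_{l+1}^{203}I\preceq\nu_l^{205}I.\tag{4}$$

Now fix $v$, write $\nu=\nu_j$ and $n=n_j$, and assume the hypothesis of the Claim. Each piece depends on $\mathbf z_j$ through one term $\alpha\|\mathbf z_j-\mathbf u\|^2$, where $\nu^{199}\le\alpha\le\nu^{203}$. Call $\mathbf u$ its *target*.

**Step 1: the slope in $\mathbf z_j$ is small.** Let $t$ be one coordinate of $\mathbf z_j$, and let primes denote partial derivatives in $t$. For every unit direction $\mathbf e$ in the $k$ variables that determine $t$, the hypothesis gives
$$\Phi_v''\,\langle\nabla\psi,\mathbf e\rangle^2+\Phi_v'\;\mathbf e^\top\nabla^2\psi\,\mathbf e\ge-2\nu^{187}.\tag{5}$$
By Lemma 1(a), $\Phi_v'\le C\nu^{187}$ if $t\ge-2$, and $\Phi_v'\ge-C\nu^{187}$ if $t\le2$.

If $t\ge2$, every piece has derivative at least $2\nu^{199}$. The same then holds for their weighted average $\Phi_v'$, a contradiction. The case $t\le-2$ is symmetric. Hence $|t|<2$ and $|\Phi_v'|\le C\nu^{187}$.

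**Step 2: almost all weight has one target.** Take $\mathbf e$ parallel to $\nabla\psi$ in (5). Lemma 1(b) and Step 1 give $\Phi_v''\ge-C\nu^{187}$. Every piece has $p''\le2\nu^{203}$, so Lemma 2(c) yields
$$\sum_pw_p(p'-\Phi_v')^2\le\frac{\nu^{170}}3\big(2\nu^{203}+C\nu^{187}\big)\le\nu^{373}.$$
Adding $(\Phi_v')^2$ and summing over the $m$ coordinates, we obtain
$$\sum_pw_p\|\nabla_{\mathbf z_j}p\|^2\le C\nu^{374}.$$
A piece whose target is farther than $\nu^{-2}$ from $\mathbf z_j$ has $\|\nabla_{\mathbf z_j}p\|^2\ge4\nu^{394}$. Such pieces therefore have total weight at most $\nu^{-19}$.

Consequently $\|\mathbf z_j-\mathbf u_{v,i}\|\le\nu^{-2}$ for some $i$. This $i$ is unique, since the keys of $v$ are at least $1/(n+1)\ge3/\nu$ apart. If $i=n+1$, the Claim holds. This settles the case $j=0$.

**Step 3: the case $i\le n$ is impossible.** The pieces with target $\mathbf u_{v,i}$ are $Q_{i-1}$ and $P_i$. Since $\Phi_{vi}\le\nu^{200}$,
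$$Q_{i-1}-P_i\ge2\nu^{200}-\nu^{199}-\nu^{200}\ge\nu^{170}.$$
So $Q_{i-1}$ has weight zero, and $P_i$ has weight $w\ge1-\nu^{-19}$. For $l<j$, Lemma 2(c) and (4) give
$$w\,\mathcal H_l\Phi_{vi}\succeq\mathcal H_l\Phi_v-\nu^{-19}\nu_l^{205}I\succeq-(1+2^{-j}+\nu^{-1})\nu_l^{187}I.$$
Since $\nu\ge2^j\nu_0$,
$$\frac{1+2^{-j}+\nu^{-1}}{w}\le1+2^{-j}+\frac3{\nu-1}\le1+2^{-(j-1)}.$$
The induction hypothesis therefore applies to the child $vi$, and gives $\|\mathbf z_{j-1}-\boldsymbol\kappa_{vi}\|\le\nu_{j-1}^{-2}$. As $\nu^{203}\nu_{j-1}^{-4}\le\nu^{199.1}$,
$$P_i-Q_i\ge2\nu^{200}-C\nu^{199}-\nu^{199.1}\ge\nu^{170}.$$
Thus $P_i$ has weight zero, a contradiction. ∎

## F Proof of Lemma 6

We find a leaf whose ancestors are all queried rarely. We then use a change of measure, as in bandit lower bounds, to show that the algorithm cannot get past it.

By averaging, we may fix the algorithm's internal randomness so that it succeeds with probability at least $2/3$ over the keys and the noise. Let $\Lambda_j=n_1\cdots n_j$ be the number of leaves below a level-$j$ node, with $\Lambda_0=1$. Since $A_j/A_{j-1}=\nu_j$,
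$$12^{-j}A_j/A_0\le\Lambda_j\le A_j.\tag{6}$$

**Step 1: choosing a leaf.** Let $v$ be at level $j$, and suppose the path from the root to $v$ takes child number $i_l$ at each level $l>j$. Say that a query *visits* $v$ if, for all $l>j$, the first coordinate of $\mathbf z_l$ is within $1/\nu_l$ of $i_l/(n_l+1)$. This definition does not involve the random keys, and a query visits at most one node per level.

Put $N_j=6(K+1)N\Lambda_j/\Lambda_K$. In any run, the level-$j$ ancestor of a uniformly random leaf receives at most $N\Lambda_j/\Lambda_K$ visits on average. By Markov's inequality and a union bound, at most one sixth of the leaves have, for some $j$, a level-$j$ ancestor with more than $N_j$ visits.

Hence there is a fixed leaf $v_0$, with ancestors $v_1,\dots,v_K$, such that with probability at least $1/2$ the algorithm succeeds and visits every $v_j$ at most $N_j$ times. Modify the algorithm to give up just before exceeding one of these limits. It still succeeds with probability at least $1/2$. Let $i_j$ be the index of $v_{j-1}$ among the children of $v_j$.

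**Step 2: a comparison function.** Set $\Phi^0_{v_0}=0$. For $j\ge1$, define $\Phi^0_{v_j}$ like $\Phi_{v_j}$ with two changes: delete all pieces after $P_{i_j}$, and use $\Phi^0_{v_{j-1}}$ inside $P_{i_j}$. Let $F^0=\Phi^0_{v_K}$. The argument for (3) gives $0\le\Phi^0_{v_j}\le A_j$.

For every $j\ge1$, the function $F^0$ does not involve the keys $\mathbf u_{v_j,i}$ with $i>i_j$, or the keys $\boldsymbol\kappa_{v_ji}$ with $i\ge i_j$. Call these keys *late*. They include $\boldsymbol\kappa_{\rm root}$.

Let $E_0(\mathbf y)$ always hold. For $j\ge1$, let $E_j(\mathbf y)$ be the event that one of the following holds:

- $\|\mathbf z_j-\mathbf u_{v_j,i}\|\le1/\nu_j$ for some $i_j<i\le n_j$;
- $\|\mathbf z_{j-1}-\boldsymbol\kappa_{v_ji}\|\le1/\nu_j$ for some $i_j\le i\le n_j$.

This event depends only on late keys. For fixed $\mathbf y$ and $j\ge1$,
$$\Pr(E_j(\mathbf y))\le2n_j\nu_j^{-(m-1)}\le A_j^{-3}.\tag{7}$$

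If $E_j(\mathbf y)$ fails, each deleted piece is at least $\nu_j^{203}\nu_j^{-2}=A_j$, so its deletion has no effect. Lemma 2(b) then gives
$$|\Phi_{v_j}-\Phi^0_{v_j}|\le|\Phi_{v_{j-1}}-\Phi^0_{v_{j-1}}|.$$
If in addition the first coordinate of $\mathbf z_j$ is farther than $1/\nu_j$ from $i_j/(n_j+1)$, both versions of $P_{i_j}$ are at least $A_j$. In that case $\Phi_{v_j}=\Phi^0_{v_j}$.

Descending from the root, we obtain the following alternative. Either $F(\mathbf y)=F^0(\mathbf y)$, or there is a $j$ such that $\mathbf y$ visits $v_j$, the event $E_j(\mathbf y)$ holds, and $|F(\mathbf y)-F^0(\mathbf y)|\le A_j$.

**Step 3: the information in one query.** The *affinity* of two densities $p,q$ is $\int\sqrt{pq}$. Let $h(\mathbf y)$ be one minus the affinity of the noisy values of $F$ and $F^0$ at $\mathbf y$.

The square root of the density of $\zeta$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. Since $1-\int\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|_2^2$, it follows that
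$$h(\mathbf y)\le\min\{1,\,2|F(\mathbf y)-F^0(\mathbf y)|^2/\sigma^2\}.$$
By Step 2,
$$h(\mathbf y)\le\frac3{1+\sigma^2}\sum_{j=0}^KA_j^2\,\mathbf 1[\mathbf y\text{ visits }v_j]\,\mathbf 1[E_j(\mathbf y)].$$

Run the modified algorithm on noisy values of $F^0$. Its queries $\mathbf y^{(t)}$ and its output are then independent of the late keys. By (6), (7) and $N_j=N_0\Lambda_j$,
$$\mathbb E\sum_th(\mathbf y^{(t)})\le\frac3{1+\sigma^2}\Big(N_0A_0^2+\sum_{j=1}^K\frac{N_j}{A_j}\Big)\le\eta:=\frac{18(K+1)^2A_0^2N}{(1+\sigma^2)\Lambda_K}.\tag{8}$$

**Step 4: change of measure.** Condition on all keys. Interrupt the algorithm just before a query that would raise $\sum_th(\mathbf y^{(t)})$ above $0.01$.

If this sum is at most $a\le1$ along every transcript, the transcript laws under $F$ and $F^0$ have affinity at least $1-a$. This follows by induction on the number of queries: when the first query contributes $h$, the affinity is at least $(1-h)(1-a+h)\ge1-a$. So the interrupted transcripts have affinity at least $0.99$, and total variation distance at most $\sqrt{1-0.99^2}<0.15$.

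Let $W$ be the event that the algorithm is interrupted or outputs a point with $\|\mathbf z_K-\boldsymbol\kappa_{\rm root}\|\le\nu_K^{-2}$. Now average over the keys. Under $F$, Step 1 and Lemma 5 give $\Pr(W)\ge1/2$. Under $F^0$, Markov's inequality with (8), together with the independence of $\boldsymbol\kappa_{\rm root}$, gives $\Pr(W)\le100\eta+\nu_K^{-2}$. Hence
$$\tfrac12\le100\eta+\nu_K^{-2}+0.15,$$
so $\eta\ge10^{-3}$. The lemma follows from (6) and the definition of $\eta$. ∎

## G Proof of Theorem 1

Let $\theta=200/201$. Choose $K\ge1$ with $D=km(K+1)\le d$, and let $\Gamma$ and $\rho$ be as in Lemma 3. Choose $\nu_0$ so that
$$A_K=\frac T{64\Gamma^2},\qquad\text{which gives}\qquad A_0=A_K^{\theta^K}.$$
Assume for now that $A_0\ge A_*:=\nu_*^{201}$, so that the construction is valid.

**The random functions.** Put $\ell=2\Gamma\epsilon_2/L_2$ and $\sigma=\sqrt B/(16\Gamma^3)$. Let $\xi$ be an array of independent copies of $\zeta$ on $\rho\mathbb Z^D$. Define
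$$f(\mathbf x;\xi)=2\epsilon_2\ell^2\,\mathcal S[F+\sigma\xi](\mathbf x/\ell),\qquad\text{so that}\qquad f(\mathbf x)=2\epsilon_2\ell^2\,\mathcal S[F](\mathbf x/\ell).$$
When $d>D$, the functions ignore the remaining coordinates. We check Assumption 1 using Lemmas 3 and 4.

- For (i), $\|\nabla^2f\|\le2\epsilon_2A_K^{1/3}\le\epsilon_2T^{1/3}/2\le L_1/2$, using $\Delta L_2^2\le L_1^3$. The Hessian noise is at most $8\epsilon_2\sigma\Gamma^3=\epsilon_2\sqrt B/2\le L_1/2$.
- For (ii), $\nabla^2f$ has Lipschitz constant at most $2\epsilon_2\Gamma/\ell=L_2$.
- For (iii), $0\le f\le2\epsilon_2\ell^2A_K\le\Delta$. The minimum is attained because $r_j$ and $1/\rho$ are integers, which makes $f$ periodic.
- For (iv), the gradient noise is at most $4\epsilon_2\ell\sigma\Gamma^2=\epsilon_2^2\sqrt B/(2L_2)\le G$.

**The reduction.** A call to sample $\xi_i$ is determined by at most $4^D$ numbers $F(\mathbf a)+\sigma\xi_i(\mathbf a)$. The first time a pair $(i,\mathbf a)$ is needed, query a noisy value of $F$ at $\mathbf a$ and store it. This simulates the oracle exactly, including reuse. Chen et al. [6] also handle reuse by revealing coefficients on first use.

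If the output $\mathbf x$ satisfies (2), then $\nabla^2\mathcal S[F](\mathbf x/\ell)\succeq-I/2$. Lemma 3(c) then gives $\nabla^2F(\mathbf x/\ell)\succeq-I$. So Lemma 6 applies with $N=4^DN^*(d)$. Since $4^D\le\Gamma\le C^K$,
$$N^*(d)\ge C^{-K}\,T(1+B)/A_0^3.\tag{9}$$

**Part (i).** Let $K$ be the largest integer with $T^{\theta^K/2}\ge A_*$. For large $T$ we have $1\le K\le C\log\log T$. Hence $D\le d$, and both $C^K$ and $\Gamma$ are bounded by powers of $\log T$. In particular $\sqrt T\le A_K\le T$. The choice of $K$ now gives
$$A_*\le A_0\le T^{\theta^K}<A_*^{2/\theta}.$$
Thus the construction is valid and $A_0$ is bounded by an absolute constant. Inequality (9) proves (i).

**Part (ii).** Take $K=\lfloor d/(km)\rfloor-1$. When $T$ is large in terms of $d$, we have $A_0\ge A_*$. Moreover, $A_0^3\le T^{3\theta^K}\le T^{e^{-cd}}$ for $d\ge C$. Inequality (9) proves (ii). ∎

## H Proof of Theorem 2

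We use the following consequences of [1, Lemmas 1 and 2]. At a fixed point, a mini-batch average has error at most $\varepsilon$ with probability at least $1-\delta$, for a batch of size $O((1+G^2/\varepsilon^2)\log^2(2/\delta))$ in the case of gradients, and $O((1+L_1^2/\varepsilon^2)\log(2d/\delta))$ in the case of Hessians.

**Part (i).** There are two ways to compute a symmetric $H$ with $\|H-\nabla^2f(\mathbf x)\|\le\epsilon_2/8$. The first averages stochastic Hessians, using $\widetilde O(d(1+B_2))$ ISO calls.

The second takes forward differences of gradients along the $d$ coordinates, with step $t=\epsilon_2/(8L_2\sqrt d)$ and gradient accuracy $L_2t^2/4$. Each column then has error at most $L_2t$. The Frobenius error is at most $\epsilon_2/8$, and symmetrizing does not increase it. This uses $\widetilde O(d^3(1+B_1))$ IFO calls.

Use the cheaper method for at most $\lceil50T\rceil$ iterations, with total estimation failure probability at most $1/10$. If $\lambda_{\min}(H)\ge-7\epsilon_2/8$, output $\mathbf x$. This point satisfies (2) when $H$ is accurate. Otherwise move a distance $\epsilon_2/L_2$ along a bottom eigenvector of $H$, with a uniformly random sign, as in [4].

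When $H$ is accurate, a move decreases $f$ in conditional expectation by at least
$$\Big(\frac38-\frac16\Big)\frac{\epsilon_2^3}{L_2^2}\ge\frac{\Delta}{5T}.$$
So the expected number of moves made before the first inaccurate estimate is at most $5T$. By Markov's inequality, the algorithm succeeds with probability at least $4/5$.

**Part (ii).** A minimizer of $f(\mathbf x)+\frac{\epsilon_2}8\|\mathbf x-\mathbf x_0\|^2$ lies within distance $\sqrt{8\Delta/\epsilon_2}$ of $\mathbf x_0$ and satisfies $\nabla^2f\succeq-\frac{\epsilon_2}4I$. This ball has an $\epsilon_2/(4L_2)$-net of size at most $(CT)^{d/2}$. Some point of the net has $\lambda_{\min}(\nabla^2f)\ge-\epsilon_2/2$.

By a union bound, one batch of size $O(d(1+B_2)\log T)$ estimates the Hessians at all net points within $\epsilon_2/4$, with probability at least $2/3$. On that event, the net point that maximizes the estimated smallest eigenvalue satisfies (2). ∎
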